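# Retained Surplus and the Optimal Price of Stability in Clustered Federated Learning: A Capped-Potential Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator of clustered federated learning may have to post its payment terms before it knows who will enroll. We ask how much welfare such terms can guarantee at a Nash-stable partition when the coordinator retains at most a fraction $\delta$ of the surplus. For pairwise surplus, exact budget balance is known to cost nothing. We treat general surplus and optimize over all budget-feasible rules that pay a coalition according to the values of its own subcoalitions. If the surplus has integer scale elasticity $\eta$, the optimal price of stability equals $(1-\delta)\eta/2$ if and only if $(1-\delta)\eta\ge6$, and it is $1+\Theta((1-\delta)\eta)$ throughout. The optimal rule caps the Hart–Mas-Colell potential. For $n$ participants, the corresponding value is $(1-\delta)(n-1)/2$, already with three-way interactions. If interactions have order $k$ and profitable coalitions contain no loss-making subcoalition, the value is $\Theta(1+(1-\delta)k^2)$. Finally, against group deviations it is $\Theta((1-\delta)n+\sqrt n)$ for every $\delta<1$.

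## 1 Introduction

In clustered federated learning, each coalition trains a separate model, and a coordinator divides the resulting surplus between the members and itself. The division determines which coalitions are stable. Hasan [1] analyzes symmetric pairwise payments under a coordinator budget. If the coordinator retains at most a fraction $\delta$ of the welfare at the optimal partition, their price of stability is at most $1/(1-\delta)$. In particular, when the surplus is itself a sum of pair values, paying out everything makes an optimal partition stable.

This paper asks what the retained share does outside the pairwise class, where several data owners may be valuable only together. Among all payment rules that can be posted in advance, what is the best price of stability compatible with retaining at most $\delta$?

The obligation to pay out turns out to be a source of inefficiency. A small coalition with little surplus can offer one participant more than a large and valuable coalition can afford. Retention lets the coordinator weaken such offers, and we measure exactly how much this helps.

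The paper makes four contributions.

1. It constructs a symmetric, budget-feasible rule that has a Nash-stable partition for every surplus function, with a welfare guarantee governed by an elasticity parameter $\eta$ (Theorem 4.4).
2. It proves that the resulting ratio $(1-\delta)\eta/2$ is optimal when $(1-\delta)\eta\ge6$, and that this threshold is sharp (Theorem 5.1). The lower bound allows nonlinear, discontinuous, and name-dependent rules.
3. It determines the effect of interaction order. Order three is already as hard as arbitrary surplus (Corollary 5.2). Under a viability condition, the loss is quadratic in the order and independent of population size (Theorem 5.3).
4. It gives a second rule that bounds retained slack in every profitable coalition and resists group deviations. Its welfare guarantee is optimal up to a constant factor (Theorems 6.2 and 6.3).

## 2 Related Work

Hasan, Gorce, and Altman [2] ask which allocations of coalition value admit Nash-stable partitions. The slack bounds of [1] use the potential for symmetric additively separable games [3] and concern a given pairwise allocation. We optimize the rule and drop the pairwise restriction.

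Much of the work on local profit sharing assumes submodular value. Marginal-contribution payments are then affordable and have price of stability one [4], whereas exact balance can cost a factor of two [5]. Further price-of-anarchy bounds appear in [6,7]. With complementarities, marginal contributions can exceed the budget, and this is the regime studied here. When players select several resources, guaranteed equilibrium existence forces generalized weighted Shapley rules [8]. That characterization does not cover our model, where each participant joins one coalition or stays alone. The idea that a third party can improve incentives by breaking the budget goes back to Holmström [9].

The closest trade-off result is due to Hoefer and Wagner [10]. They choose shares for a known instance and trade efficiency against a minimum share for each member. Our coordinator commits before seeing the instance, and only the total payout is constrained. A large team broken up by a cheap pair is a familiar bad example for equal sharing. We show how to direct it against every local rule and give a matching rule.

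Several tools are borrowed. The first rule modifies the Hart–Mas-Colell potential [11]. The second modifies the Dutta–Ray algorithm [12] and the greedy partition of Farrell and Scotchmer [13], and its $\sqrt n$ term parallels greedy set packing [14]. Bounding sensitivity by Markov's inequality follows Nisan and Szegedy [15]. Strong Nash stability for hedonic games is studied by Karakaya [16].

## 3 Economic and Hedonic Model

### 3.1 Surplus tables and local rules

Potential participants are indexed by the natural numbers. An *instance* is a finite population $N$ with a surplus table $W:2^N\to\mathbb R$. We measure surplus net of standalone values, so $W(\emptyset)=W(\{i\})=0$. A coalition is *profitable* if $W(S)>0$. We write $S-i$ and $S+i$ for deletion and insertion. Social welfare is $\operatorname{SW}(\Pi)=\sum_{S\in\Pi}W(S)$, and $\operatorname{OPT}(S)\ge0$ is the largest welfare of a partition of $S$.

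**Definition 3.1 (Local rule).** A local rule assigns utilities $(U_i(S))_{i\in S}$ as a function of $S$ and the restriction of $W$ to subsets of $S$. It satisfies $U_i(\{i\})=0$ and weak budget feasibility,
$$\sum_{i\in S}U_i(S)\le W(S)\qquad\text{for every }S.$$

Equal sharing, the Shapley value, and the exactly balanced pairwise rule of [1] are local. Without locality, the coordinator could pay only the blocks of an optimal partition, and the question would be trivial.

A partition $\Pi$ is *Nash stable* if there are no $i\in S\in\Pi$ and $T\in\Pi\cup\{\emptyset\}$ with $U_i(T+i)>U_i(S)$. Its retained slack is
$$R(\Pi)=\sum_{S\in\Pi}\Big(W(S)-\sum_{i\in S}U_i(S)\Big).$$

### 3.2 Efficiency at a given slack

Throughout, $0\le\delta<1$, and $\rho=1-\delta$ is the required payout fraction.

**Definition 3.2 (Optimal price of stability).** For $\alpha\ge1$, a local rule is *$(\alpha,\delta)$-efficient* on a class $\mathcal C$ if every instance in $\mathcal C$ has a Nash-stable partition $\Pi$ with
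$$\alpha\operatorname{SW}(\Pi)\ge\operatorname{OPT}(N),\qquad R(\Pi)\le\delta\operatorname{SW}(\Pi).$$
The infimum of such $\alpha$ over all local rules is $\operatorname{PoS}^*(\mathcal C,\delta)$.

Every class below contains all profitable two-participant instances. We use the next facts repeatedly.

**Proposition 3.3 (Basic constraints).** In a Nash-stable partition, all utilities are nonnegative, no block has negative surplus, and members of zero-surplus blocks receive zero. Under an $(\alpha,\delta)$-efficient rule, a pair with surplus $x>0$ has nonnegative utilities with sum in $[\rho x,x]$.

*Proof.* Every participant can obtain zero alone, so the first statement follows from budget feasibility. In a profitable two-participant instance, the partition in Definition 3.2 must be the pair. By locality, the pair has the same utilities in every larger instance. ∎

### 3.3 Elasticity and interaction order

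**Definition 3.4 (Elasticity).** A coalition is *cohesive* if $W(S)=\operatorname{OPT}(S)>0$. The class $\mathcal E_\eta$ of instances with elasticity at most $\eta$ consists of those in which every cohesive $S$ satisfies
$$\sum_{i\in S}\big(W(S)-\operatorname{OPT}(S-i)\big)\le\eta\,W(S).\tag{1}$$

Elasticity measures returns to scale: losing a random one of $s$ members costs at most a fraction $\eta/s$ of the surplus in expectation.

A table has *order $k$* if it is a multilinear polynomial of degree at most $k$ in the membership indicators. Order two is the pairwise-representable class of [1]. A table is *hereditarily viable* if all subsets of profitable coalitions have nonnegative surplus. Let $\mathcal O_k$ be the class of hereditarily viable instances of order $k$.

**Proposition 3.5 (Elasticity bounds).** The elasticity is at most the size of the largest profitable coalition. It is at most $2$ for tables of order two, and at most $k^2$ on $\mathcal O_k$.

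*Proof.* Each summand in (1) is at most $W(S)$, which gives the first claim. Fix a cohesive $S$. Let $F(p)$ be the expected surplus of a subset that contains each member independently with probability $p$. Then
$$F'(1)=\sum_{i\in S}\big(W(S)-W(S-i)\big)$$
is at least the left side of (1). For order two, $F(p)=p^2W(S)$. On $\mathcal O_k$, the polynomial $F$ has degree at most $k$ and maps $[0,1]$ into $[0,W(S)]$. Markov's inequality states that a degree-$k$ polynomial bounded by one in absolute value on $[-1,1]$ has derivative at most $k^2$ there. Rescaling gives $F'(1)\le k^2W(S)$. ∎

## 4 Capped-Potential Surplus Allocation

### 4.1 Allocation rule

**Definition 4.1 (Capped-potential rule).** Fix a cap $c\ge\rho/2$. Put $P(\emptyset)=P(\{i\})=0$, and declare singletons *admitted*. For $|S|=s\ge2$, define recursively
$$\bar P(S)=\frac1s\sum_{i\in S}P(S-i),\qquad Q(S)=\min\Big\{\bar P(S)+\frac{W(S)}s,\ cW(S)\Big\}.$$
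Let $M(S)$ be the maximum of $\sum_{T\in\Pi}P(T)$ over partitions $\Pi$ of $S$ into at least two blocks. Admit $S$ if
$$Q(S)>M(S)\qquad\text{and}\qquad Q(S)\ge\bar P(S)+\frac{\rho W(S)}s.\tag{2}$$

- If $S$ is admitted, set $P(S)=Q(S)$ and $U_i(S)=P(S)-P(S-i)$.
- Otherwise, *reject* $S$ by setting $P(S)=M(S)$ and $U_i(S)=\min\{W(S),0\}-1$.

Without the cap and the admission test, this recursion gives the Hart–Mas-Colell potential and Shapley payments. The cap keeps the potential of a coalition small relative to its surplus. The test rejects coalitions that would do as well in potential by splitting, or that would pay out too little.

**Proposition 4.2 (Budget and splitting).** The construction is a local rule. Every admitted $S$ has nonnegative utilities and satisfies
$$P(S)\le cW(S),\qquad \rho W(S)\le\sum_{i\in S}U_i(S)\le W(S).\tag{3}$$
Every coalition $S$ has a partition into admitted coalitions whose potentials sum to $P(S)$.

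*Proof.* The claims are trivial for singletons. For $s\ge2$, induction gives $P(S)\ge M(S)\ge P(S-i)\ge0$, so utilities in admitted coalitions are nonnegative. Their sum is $s(Q(S)-\bar P(S))$. Hence (3) follows from (2) and the definition of $Q$. Rejected coalitions are budget feasible by construction. For the last statement, keep $S$ if it is admitted. Otherwise, take a partition attaining $M(S)$ and apply induction to its blocks. ∎

We call replacing a coalition by such a partition *splitting* it.

### 4.2 Stable-partition existence and welfare

The main point is that rejection never lowers the potential by much.

**Proposition 4.3 (The potential tracks optimal welfare).** On $\mathcal E_\eta$, every coalition satisfies
$$P(S)\ge L\operatorname{OPT}(S),\qquad L=\min\{1/\eta,\ c-\rho/3\}.$$

*Proof.* We use induction on $s=|S|$, the cases $s\le1$ being trivial. If a partition of $S$ with at least two blocks is optimal, the claim follows from $P(S)\ge M(S)$. Otherwise, $S$ is cohesive. By induction and (1),
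$$\bar P(S)+\frac{W(S)}s\ge L\Big(1-\frac\eta s\Big)W(S)+\frac{W(S)}s\ge LW(S).$$
Since $c\ge L$, we obtain $Q(S)\ge LW(S)$. If $S$ is admitted, or if $Q(S)\le M(S)$, then $P(S)\ge Q(S)$ and we are done.

In the remaining case, the second inequality in (2) fails. Since $\rho\le1$, this forces $Q(S)=cW(S)$, and therefore
$$\bar P(S)>(c-\rho/s)W(S).$$
For $s=2$ this is impossible, because $\bar P(S)=0$ and $c\ge\rho/2$. For $s\ge3$ it gives $P(S)\ge\bar P(S)>(c-\rho/3)W(S)\ge LW(S)$. ∎

**Theorem 4.4 (Welfare guarantee for stabilization).** Take an instance in $\mathcal E_\eta$ and any partition $\Pi^0$, and split its blocks. Then repeatedly perform any strictly profitable move and split the coalition left behind. The process ends at a Nash-stable partition $\widehat\Pi$ with
$$R(\widehat\Pi)\le\delta\operatorname{SW}(\widehat\Pi),\qquad \operatorname{SW}(\widehat\Pi)\ge\frac Lc\operatorname{SW}(\Pi^0).$$
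Consequently,
$$\operatorname{PoS}^*(\mathcal E_\eta,\delta)\le\max\Big\{\frac{\rho\eta}2,\ 1+\frac{\rho\eta}3\Big\}.\tag{4}$$

*Proof.* Suppose all current blocks are admitted and $i$ profits by moving from $S$ to $T$. Then $U_i(T+i)>U_i(S)\ge0$. Thus $T+i$ is admitted and
$$P(T+i)+P(S-i)>P(T)+P(S).$$
After $S-i$ is split, all blocks are again admitted and their total potential has strictly increased. The process therefore terminates, necessarily at a Nash-stable partition. The slack bound follows from (3). By (3) and Proposition 4.3,
$$c\operatorname{SW}(\widehat\Pi)\ge\sum_{S\in\widehat\Pi}P(S)\ge\sum_{S\in\Pi^0}P(S)\ge L\operatorname{SW}(\Pi^0).$$
For (4), take $\Pi^0$ optimal and $c=\max\{\rho/2,\ 1/\eta+\rho/3\}$, so that $L=1/\eta$. ∎

The choice $c=\rho/2$ requires no knowledge of $\eta$. It gives ratio $\max\{\rho\eta/2,3\}$ on all classes $\mathcal E_\eta$ simultaneously.

**Remark 4.5 (Why some coalitions are rejected).** Give three participants surplus $1$ in each pair and $\varepsilon\in(0,1)$ together. The elasticity is two. Under the Shapley value or equal sharing, only the grand coalition is Nash stable. Both rules therefore have unbounded price of stability on $\mathcal E_2$.

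## 5 Optimality among Local Rules

### 5.1 The exact trade-off

**Theorem 5.1 (Optimal price of stability).** Let $\eta\ge3$ be an integer and put $t=(1-\delta)\eta$. Then
$$\max\Big\{\frac t2,\ 1+\frac t6\Big\}\le\operatorname{PoS}^*(\mathcal E_\eta,\delta)\le\max\Big\{\frac t2,\ 1+\frac t3\Big\}.$$
Moreover, $\operatorname{PoS}^*(\mathcal E_\eta,\delta)=t/2$ if and only if $t\ge6$.

*Proof.* The upper bound is (4). For the lower bounds, fix an $(\alpha,\delta)$-efficient rule.

A *team of value $V>0$* is a set $K$ with $W(K)=V$ and zero surplus on its proper subsets. Suppose we have $\eta$ instances on disjoint populations, each with a marked participant. Apply the rule to the team of value $V$ formed by the marked participants. By budget feasibility, one of them, say $i$, receives at most $V/\eta$. Keep the team and the instance containing $i$, delete everyone else, and give surplus $-1$ to each coalition contained in neither. We call this *attaching* a team at $i$. By locality, utilities inside the two parts are unchanged.

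All profitable coalitions constructed below have at most $\eta$ members, so all instances belong to $\mathcal E_\eta$.

*Step 1: pairs.* We claim that, among disjoint pairs of surplus one, fewer than $\eta$ pay some member more than $\alpha/\eta$. Otherwise, mark $\eta$ such members and choose $V>\alpha$ with $V/\eta$ below all their pair utilities. Attach a team of value $V$, say at $i$. If the team is a block, the partner of $i$ is alone, and $i$ gains by joining it. Thus every stable partition has welfare at most one, whereas the optimum is at least $V>\alpha$. This contradiction proves the claim.

Every pair of surplus one pays some member at least $\rho/2$. Hence $\alpha\ge t/2$.

*Step 2: triangles.* Fix $y>\alpha$. A *triangle* consists of three participants with surplus $1$ in each pair and $y$ together. Efficiency on this instance forces the triple to pay out at least $\rho y$.

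We claim that, among disjoint triangles, fewer than $\eta$ pay some member more than $(\alpha y-1)/\eta$ in the triple. Otherwise, attach a team at such a member $i$, with value $V>\alpha y-1$ chosen so that $i$ prefers the triple. Suppose the team is a block. If the other two triangle members are apart, one gains by joining the other. If they are together, $i$ gains by joining them. Thus stable welfare is at most $y$, whereas the optimum is at least $V+1>\alpha y$. This proves the claim.

It follows that $\alpha y-1\ge ty/3$. Letting $y\downarrow\alpha$ gives $t/3\le\alpha-1/\alpha\le2(\alpha-1)$, so $\alpha\ge1+t/6$.

*Step 3: sharpness of the threshold.* Let $t<6$, and fix $y$ with $\max\{2,t/2\}<y<3$. We show that
$$\alpha\ge\min\Big\{y,\ t,\ t\,\frac{1+y/3}{1+y}\Big\}.\tag{5}$$
The right side exceeds $t/2$ and does not depend on the rule, so this completes the proof. We may assume $\alpha<y$ and $\gamma:=\alpha/t<1$.

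By Steps 1 and 2, there are $\eta^2$ disjoint triangles in which all pair utilities are at most $\rho\gamma$ and all triple utilities are at most $\rho\gamma y$. Every pair utility is then at least $\rho(1-\gamma)$. In each triangle, name the members $i,j,o$ in nonincreasing order of triple utility. In the triple, $i$ receives at least $\rho y/3$, and $j$ receives at least $\rho(1-\gamma)y/2\ge\rho(1-\gamma)$.

Divide the triangles into $\eta$ groups of $\eta$. In each group, attach a team of value $V_j<t(1-\gamma)$ at a member named $j$. From the resulting $\eta$ instances, attach a team of value $V_i<ty/3$ at a member named $i$. This leaves one triangle with two disjoint teams.

In a stable partition, the block of $o$ lies within the triangle. The team of $j$ is not a block, because $j$ would gain by joining the block of $o$. If the team of $i$ is a block, then $j$ must be with $o$, since otherwise $j$ receives zero and would join $o$. But then $i$ gains by joining them. Neither team forms, so stable welfare is at most $y$ and $\alpha y\ge V_i+V_j$. Letting the team values approach their bounds gives $\gamma y\ge1-\gamma+y/3$, which proves (5). ∎

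For $t\ge6$, the optimal rule guarantees the participants a fraction $\rho\cdot2/t=2/\eta$ of optimal welfare. Throughout this range, allowing more retention improves the welfare guarantee and leaves the participants' guarantee unchanged.

### 5.2 Beyond pairwise surplus

**Corollary 5.2 (Three-way interactions are the worst case).** On instances with at most $n\ge3$ participants,
$$\operatorname{PoS}^*\ge\frac{(1-\delta)(n-1)}2,$$
with equality when $(1-\delta)(n-1)\ge6$. Both statements also hold for the subclass of nonnegative tables and for the subclass of tables of order three.

*Proof.* Apply Step 1 with teams of size $m=n-1$. That argument needs only that the team's table is fixed before $i$ is selected, and that the team $K$ and the pair $\{i,o\}$ are the only profitable coalitions. For nonnegative tables, give every other coalition surplus zero. For order three, use
$$W(S)=V\,\frac{s(s-1)(s-m+1)}{m(m-1)}+\mathbf 1[i,o\in S]-(V+2)\,\mathbf 1[o\in S]\,|S\cap(K-i)|,$$
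where $s=|S\cap K|$.

For the upper bound, use the capped rule with $c=\rho/2$ on coalitions of size below $n$. Their tables have elasticity at most $n-1$. Divide the surplus of a coalition of size $n$ equally if it is cohesive, and reject it otherwise. If the population is a cohesive coalition of size $n$, the grand coalition is optimal and stable, with zero slack. In every other case, run Theorem 4.4 from an optimal partition whose blocks have size below $n$. No move creates a block of size $n$, so its proof applies. ∎

At order two the optimal ratio is one [1], so a single additional order changes it to a linear function of $n$. The cubic example relies on loss-making subsets of a profitable team. Without them, the transition is gradual.

**Theorem 5.3 (Quadratic dependence on interaction order).** For every $k\ge2$,
$$\max\{1,\ 10^{-4}\rho k^2\}\le\operatorname{PoS}^*(\mathcal O_k,\delta)\le1+\frac{\rho k^2}2.$$

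*Proof.* The upper bound follows from (4) and Proposition 3.5. For the lower bound, we may assume $k\ge6$. Fix an $(\alpha,\delta)$-efficient rule.

*A low-order team.* Let $d$ be the largest even integer with $4d-2\le k$, and put $m=d^2$. Then $m\ge4$ and $m\ge k^2/49$. With $T_d$ the Chebyshev polynomial, define
$$q(x)=\frac{1-T_d(1-2x)}{2d^2x},\qquad w(s)=\frac{s(s-1)}{m(m-1)}\,q\Big(1-\frac sm\Big)^4.$$
We have $T_d(1)=1$, $T_d'(1)=d^2$, and $|T_d|\le1$ on $[-1,1]$. Hence $q$ is a polynomial of degree $d-1$ with $q(0)=1$ and $0\le q(j/m)\le1/j$ for $1\le j\le m$. It follows that $w$ has degree at most $k$, that $w(0)=w(1)=0$ and $w(m)=1$, and that
$$0\le w(m-j)\le j^{-4}\qquad(j=1,\dots,m).$$
In particular, $w(m-j)\le16/(j+1)^4$ for $j=0,\dots,m$.

*Choosing the participants.* For $0\le j<m/2$, put
$$\tau_j=\frac{32}{m(j+1)^3},\qquad x_j=\frac{3\tau_j}\rho.$$
Apply the rule to each set of $m-j$ potential participants, with table $T\mapsto w(|T|)$. If all utilities are nonnegative, color the set by the collection of ranks, in order of index, of members receiving more than $\tau_j$. Otherwise, color it by the empty set. Also color each pair by whether its smaller member receives at least $\rho x_j/2$ when the pair has surplus $x_j$. If it does not, the larger member does.

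By Ramsey's theorem, an infinite set $H$ is homogeneous for these finitely many finite colorings. Let $C_j$ be the common color of its $(m-j)$-subsets. Budget feasibility gives
$$|C_j|\le\frac{16}{(j+1)^4\tau_j}=\frac m{2(j+1)}.$$
Choose $K\subset H$ of size $m$, with at least $m^2$ elements of $H$ below it.

A member of rank $r$ in $K$ has rank in $\{r-j,\dots,r\}$ in any $(m-j)$-subset containing it. At most $(j+1)|C_j|\le m/2$ of these intervals meet $C_j$. We can therefore choose a set $I_j\subseteq K$ of $j+1$ members whose intervals avoid $C_j$. Each receives at most $\tau_j$ in every $(m-j)$-subset of $K$ that contains it and has nonnegative utilities.

For each $j$ and each $i\in I_j$, choose a new outsider from $H$, and call it and $i$ a *designated pair* of value $x_j$. Take the outsider above or below $K$ according to the pair color. Then $i$ receives at least $\rho x_j/2>\tau_j$ in this pair.

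*The instance.* Let $W(S)$ equal $w(|S\cap K|)$, plus the values of the designated pairs inside $S$, minus a penalty $\Lambda$ for every other pair inside $S$ that contains an outsider. For sufficiently large $\Lambda$, the only coalitions with nonnegative surplus are subsets of $K$, designated pairs, and singletons. Thus the instance belongs to $\mathcal O_k$, and its optimum is at least one.

Suppose a stable partition has a block $S\subseteq K$ of size $m-j$ with $j<m/2$. This block contains some $i\in I_j$, who receives at most $\tau_j$. The corresponding outsider is alone, and $i$ gains by joining it, a contradiction. Hence all blocks inside $K$ have size at most $m/2$, and together they contribute at most $m\cdot16/m^4\le1/m$. Stable welfare is therefore at most
$$\frac1m+\sum_{j}(j+1)x_j\le\frac1m+\frac{96}{\rho m}\cdot\frac{\pi^2}6<\frac{160}{\rho m}.$$
Thus $\alpha\ge\rho m/160\ge10^{-4}\rho k^2$. ∎

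**Remark 5.4 (Destination consent).** Step 1 and Theorem 5.3 use only two kinds of moves: leaving to be alone, and joining a lone partner who then receives nonnegative utility. Neither can be vetoed. The value $t/2$ for $t\ge6$, Corollary 5.2, and Theorem 5.3 therefore also hold for individual stability.

## 6 Coalition-Level Slack and Group Deviations

The capped rule rejects some profitable coalitions. We now require a payout of at least $\rho W(S)$ in every profitable coalition, as in the coalition-level slack condition of [1]. The resulting rule is also stable against groups.

Represent a partition by labels, with unused labels available. It is *strongly Nash stable* if no nonempty group can change its labels simultaneously so that every member of the group strictly gains.

### 6.1 Allocation rule and guarantee

**Definition 6.1 (Founder-share rule).** Fix $\kappa\ge0$ and a linear order on finite sets of participants. For disjoint sets $A$ and $X\ne\emptyset$, define the density
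$$D(A,X)=\frac{W(A\cup X)-W(A)}{|X|+\kappa\,\mathbf 1[A=\emptyset]}.$$
To *layer* $S$, start from $A=\emptyset$. Repeatedly add a set $X\subseteq S\setminus A$ of maximum density, breaking ties by the order of $A\cup X$. Give each member $i$ of $X$ the level $\lambda_i(S)=D(A,X)$.

If $W(S)\le0$, divide it equally. Otherwise, with $x^+=\max\{x,0\}$, set
$$U_i(S)=\lambda_i(S)^+\min\Big\{1,\ \frac{W(S)}{\sum_{j\in S}\lambda_j(S)^+}\Big\}.$$

For $\kappa=0$, the layering is the Dutta–Ray algorithm. In general, the coordinator counts as $\kappa$ additional members of the first layer.

**Theorem 6.2 (Strong stability with bounded slack).** The founder-share rule is local and pays out at least $2W(S)/(2+\kappa)$ in every profitable coalition. Every instance with $n$ participants has a strongly Nash-stable partition $\Pi$ with
$$\operatorname{OPT}(N)\le\Big(\frac n{2+\kappa}+\kappa\Big)\operatorname{SW}(\Pi).$$

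*Proof.* Successive densities in a layering are nonincreasing. Otherwise, merging two consecutive layers would give a higher density than the earlier one. If $W(S)>0$, the first density $\lambda$ is positive, so the first layer has at least two members. Hence
$$W(S)=\kappa\lambda+\sum_i\lambda_i(S)\le\Big(1+\frac\kappa2\Big)\sum_i\lambda_i(S)^+.$$
The payout is $\min\{W(S),\sum_i\lambda_i(S)^+\}$, which proves the first statement.

*Construction.* Begin with everyone unassigned. At each step, consider all options $(A,X)$ in which $A$ is empty or a current block and $X$ is a nonempty set of unassigned participants. Choose an option of maximum density, with the same tie-breaking, and form the block $A\cup X$. Let $\ell_i$ be the density at the step that assigns $i$. Opening a singleton has density zero, so $\ell_i\ge0$.

The construction has a consistency property. Suppose that at some moment $A$ is empty or a current block, $A\subseteq S$, and all members of $S\setminus A$ are unassigned. Then the layering of $S$ begins with the layers that built $A$. Indeed, at each step that built $A$, the options inside $S$ were among the global options and included the global choice. In particular, every final block $S$ has $\lambda_i(S)=\ell_i$ and $W(S)\ge\sum_{i\in S}\ell_i$, so $U_i(S)=\ell_i$.

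*Stability.* Suppose a group changes labels. Let $i$ be one of its earliest assigned members, and let $S$ be the new coalition of $i$. Everyone assigned before $i$ keeps their label. Thus the members of $S$ assigned before $i$ form a set $A$ that was empty or an entire block just before $i$ was assigned. By consistency, the layering of $S$ passes through $A$. Its next layer was a global option at that step, so it has density at most $\ell_i$. Later densities are no larger. Therefore $U_i(S)\le\lambda_i(S)^+\le\ell_i$, and $i$ does not gain.

*Welfare.* Let $\ell^*$ be the first global density. We have $\operatorname{SW}(\Pi)\ge\sum_i\ell_i$ and $\operatorname{SW}(\Pi)\ge(2+\kappa)\ell^*$. For a block $O$ of an optimal partition, let $f(O)$ be one of its earliest assigned members. The option $(\emptyset,O)$ was available both at the first step and when $f(O)$ was assigned. Thus
$$W(O)\le(|O|+\kappa)\min\{\ell^*,\ell_{f(O)}\}\le|O|\ell^*+\kappa\ell_{f(O)}.$$
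Summing over $O$ gives $\operatorname{OPT}(N)\le n\ell^*+\kappa\sum_i\ell_i$, which proves the bound. ∎

With $\kappa=2\delta/\rho$, the rule meets the coalition-level requirement and has ratio at most $\rho n/2+2\delta/\rho$. For fixed $\delta$, this is within an additive constant of the lower bound in Corollary 5.2. With $\kappa=0$, it is exactly balanced in every coalition and has ratio at most $n/2$, whereas no exactly balanced local rule beats $(n-1)/2$.

### 6.2 The limit of retention

Define $\operatorname{SPoS}^*(n,\delta)$ as in Definition 3.2, for strong Nash stability and instances with at most $n$ participants.

**Theorem 6.3 (Optimal price of strong stability).** For $n\ge4$ and every $\delta<1$,
$$\max\Big\{\frac{\rho(n-1)}2,\ \frac{\sqrt{n-1}}2\Big\}\le\operatorname{SPoS}^*(n,\delta)\le\frac{\rho n}2+2\sqrt n.$$

*Proof.* The upper bound follows from Theorem 6.2 with $\kappa=\min\{2\delta/\rho,\sqrt n\}$. The first lower bound follows from Corollary 5.2.

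For the second, fix a rule that attains ratio $\alpha$ with slack $\delta$. Choose an integer $J$ with $\rho2^{J-1}>1$, and take infinitely many disjoint pairs. Let $p_i(x)$ be the utility of $i$ in its pair when the pair has surplus $x$. Each pair has a member with $p_i(2^J)>1\ge p_i(1)$. For this member, $p_i(2^{j+1})>p_i(2^j)$ for some $0\le j<J$.

Put $m=\lfloor n/2\rfloor$. By the pigeonhole principle, there are a number $x>0$ and a set $K$ of $m$ members of distinct pairs such that
$$p_i(2x)>p_i(x)\ge0\qquad(i\in K).$$
Make $K$ a team of value $V=x\sqrt{2m}$. In both cases below, unspecified coalitions have surplus zero.

Suppose $U_i(K)<p_i(2x)$ for some $i\in K$. Add only the partner of $i$, with pair surplus $2x$. Then $K$ is not a block of any stable partition, so $\alpha\ge V/(2x)=\sqrt{m/2}$.

Otherwise, $U_i(K)>p_i(x)$ for all $i\in K$. Add all $m$ partners, with pair surplus $x$. In a Nash-stable partition without the block $K$, each $i\in K$ receives zero or $p_i(x)$, so all gain by forming $K$. Every strongly stable partition therefore contains $K$ and has welfare $V$. The optimum is at least $mx$, so again $\alpha\ge\sqrt{m/2}\ge\sqrt{n-1}/2$. ∎

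At $\delta=1$, the coordinator can pay nothing in profitable coalitions, and an optimal partition is strongly stable. Any positive payout requirement raises the ratio from one to $\Omega(\sqrt n)$.

## 7 Scope of the Mechanism-Design Claim

The results concern deterministic rules, known coalition values, and the best stable partition. They do not address private types or the worst stable partition. Both rules inspect all subcoalitions, and we claim no polynomial bound on training runs or moves. In Theorem 4.4, convergence relies on the coordinator splitting the coalitions left behind. The exact value in Theorem 5.1 for $t<6$ and the best constants in Theorems 5.3 and 6.3 remain undetermined.

## 8 Conclusion

Full payout and full efficiency are compatible for pairwise surplus, but higher-order complementarities put them in conflict. Once $(1-\delta)\eta\ge6$, the best price of stability of a posted rule is exactly half the product of the payout fraction and the elasticity, and a capped Shapley potential attains it. For hereditarily viable surplus, the relevant scale is the square of the interaction order. Against group deviations, retention reduces the loss from order $n$ to order $\sqrt n$ and no further. Remaining work concerns randomized rules and rules that approach these bounds with few coalition evaluations.
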